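# An elementary proof of the singular value lower bound for linear queries under local differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the lower bound of McKenna, Maity, Mazumdar and Miklau for workload factorization mechanisms under local differential privacy (LDP). The bound says that the error objective of an $\epsilon$-LDP strategy is at least $e^{-\epsilon}$ times the square of the sum of the workload's singular values. The original proof is a reduction to a theorem about the central model. Ours passes to an equivalent symmetric workload and then uses two scalar inequalities: the privacy constraint, and the fact that a squared mean is at most the mean square. It gives the same constant and needs no rank assumption. The same two steps also give a sharper bound that holds on every dataset.

## 1. Introduction

Differential privacy [3] limits how much the output of a computation may depend on one person's data. In its local model, people randomize their own records, so the collector need not be trusted. This protection costs accuracy, and lower bounds tell us how much of the cost is unavoidable.

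We consider the task of estimating a workload $W$ of linear queries. McKenna et al. [8] introduced a broad class of unbiased LDP mechanisms for this task, and reduced the choice of a mechanism to minimizing a function $L(Q)$ of a strategy matrix $Q$. Their main theoretical result [8, Theorem 5.6] limits what any strategy can achieve:

$$L(Q)\ \ge\ e^{-\epsilon}(\lambda_1+\dots+\lambda_n)^2,$$

where the $\lambda_i$ are the singular values of $W$.

Their proof turns the local strategy into a feasible point of an optimization problem from the central model, and then invokes the singular value bound of Li and Miklau [7]. That bound has since been reproved by semidefinite duality [5], and by trace norm duality with a matrix Cauchy–Schwarz inequality [6]. With any of these, the argument has two parts: a matrix inequality, and an estimate that makes it applicable.

In this paper, we show that both parts can be dropped. We match each user type with one query and look at the second moment of that user's contribution to that query. Section 5 compares this argument with the earlier ones.

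**Contributions.** We make two contributions.

- We prove the lower bound in full, directly from the definition of $L(Q)$ (Section 4.1). The complete proof is the first one in Appendix A. From linear algebra it uses only the positive semidefinite square root and the pseudo-inverse.
- We show that the same argument gives a bound on every dataset. The resulting bound on $L(Q)$ can exceed the singular value bound by a factor of $n$ (Section 4.2).

## 2. Background and Problem Setup

This section fixes notation, which mostly follows [8]. We write $A^\dagger$ for the Moore–Penrose pseudo-inverse of $A$. Recall that $A^\dagger A$ is the orthogonal projection onto the row space of $A$, and that $A^\dagger$ is symmetric when $A$ is. The standard basis vectors are $\mathbf e_u$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Input Data and Workload

There are $N$ users, each having one of $n$ types. The *data vector* $x$ records the number $x_u$ of users of each type $u$. A *workload* is any matrix $W\in\mathbb R^{p\times n}$, and the analyst wants to estimate $Wx$. The singular values $\lambda_1,\dots,\lambda_n$ of $W$ are the square roots of the eigenvalues of $W^TW$, zeros included.

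**Definition 2.1 (Symmetric Workload).** The symmetric form of $W$ is the $n\times n$ positive semidefinite matrix $S=(W^TW)^{1/2}$.

The matrix $S$ has one query for each user type, and $\operatorname{tr}[S]=\lambda_1+\dots+\lambda_n$. Since $\|Sz\|=\|Wz\|$ for all $z$, the matrices $S$ and $W$ have the same kernel, and hence the same row space.

### 2.2 Local Differential Privacy

A user of type $u$ sends one of $m$ possible responses, choosing response $o$ with probability $Q_{o,u}$, independently of the other users.

**Definition 2.2 (Strategy Matrix).** A matrix $Q\in\mathbb R^{m\times n}$ is an $\epsilon$-LDP strategy matrix if its columns are probability vectors and $Q_{o,u}\le e^\epsilon Q_{o,t}$ for every response $o$ and all types $u,t$.

Let $d_o=\sum_t Q_{o,t}$ and $D=\operatorname{Diag}(d_1,\dots,d_m)$. As in [8], responses that never occur are discarded, so every $d_o$ is positive.

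## 3. The Factorization Mechanism

We now recall the mechanisms of [8] and the objective that the lower bound concerns.

**Definition 3.1 (Workload Factorization Mechanism).** Let $W=VQ$, where $Q$ is an $\epsilon$-LDP strategy matrix. The mechanism collects the histogram $y\in\mathbb R^m$ of responses and outputs $Vy$.

A user who responds $o$ therefore adds the column $V\mathbf e_o$ to the output. We call $Q$ *feasible* for $W$ if such a $V$ exists, that is, if the rows of $W$ lie in the row space of $Q$.

**Definition 3.2 (Objective Function).** For a feasible $Q$, let

$$L(Q)=\operatorname{tr}[X^\dagger W^TW],\qquad\text{where } X=Q^TD^{-1}Q.$$

**Remark 1 (Feasibility).** Feasibility is the constraint $W=WQ^\dagger Q$ of [8, Problem 3.12], and the proof of the lower bound in [8] assumes it. It cannot be omitted. For $W=I$ and the one-row strategy $Q=[1\ \cdots\ 1]$, the trace above equals $1$, whereas $(\sum_i\lambda_i)^2=n^2$.

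The next proposition explains why $L(Q)$ measures error. It restates Theorems 3.4, 3.10 and 3.11 of [8]. Our proof of the main theorem does not use it, but we prove it in the appendix for completeness.

**Proposition 3.3 (Variance and Optimal Reconstruction).** *For a factorization $W=VQ$, let $\mu_t=\sum_o Q_{o,t}\|V\mathbf e_o\|^2$ be the second moment of the contribution of a user of type $t$. Then*

$$\mathbb E\|Wx-Vy\|^2=\sum_t x_t\big(\mu_t-\|W\mathbf e_t\|^2\big).$$

*For fixed feasible $Q$, the minimum of $\sum_t\mu_t=\operatorname{tr}[VDV^T]$ subject to $W=VQ$ is $L(Q)$. It is attained at $V=WX^\dagger Q^TD^{-1}$.*

## 4. Theoretical Results

In this section we state the lower bound and explain the idea of its proof. We then record what else the argument gives. Complete proofs are in Appendix A.

### 4.1 Lower Bound

**Theorem 4.1 (Lower Bound; [8, Theorem 5.6]).** *Let $W$ be a workload with singular values $\lambda_1,\dots,\lambda_n$. Every $\epsilon$-LDP strategy matrix $Q$ that is feasible for $W$ satisfies*

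$$(\lambda_1+\dots+\lambda_n)^2\ \le\ e^\epsilon L(Q).$$

The idea is easiest to see on the identity matrix.

**Example 4.2 (Histogram Workload).** Let $W=I$. By unbiasedness, the contribution of a user of type $u$ to query $u$ has mean $1$, so its mean square is at least $1$. By privacy, the contribution of a user of *any* type to query $u$ has mean square at least $e^{-\epsilon}$. Adding over all $n^2$ pairs of a query and a type gives $L(Q)\ge e^{-\epsilon}n^2$, as the theorem claims.

This reasoning looks only at the diagonal of the workload. Because $L(Q)$ depends on $W$ only through $W^TW=S^2$, we may apply it to $S$ in place of $W$. The contribution of type $u$ to query $u$ then has mean $S_{u,u}$, and these means add up to $\lambda_1+\dots+\lambda_n$. Nothing else changes.

### 4.2 A Bound for Every Dataset

Theorem 4.1 concerns a sum over user types. If we keep the types separate, the same two inequalities say more.

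**Theorem 4.3 (Diagonal Bound).** *Let $W=VQ$, where $Q$ is an $\epsilon$-LDP strategy matrix. Then $\mu_t\ge e^{-\epsilon}\sum_u S_{u,u}^2$ for every type $t$. Consequently,*

$$L(Q)\ \ge\ n e^{-\epsilon}\sum_u S_{u,u}^2,$$

*and every data vector $x$ with $N$ users satisfies*

$$\mathbb E\|Wx-Vy\|^2\ \ge\ Ne^{-\epsilon}\sum_u S_{u,u}^2-\sum_t x_t\|W\mathbf e_t\|^2 .$$

Since $n\sum_u S_{u,u}^2\ge\operatorname{tr}[S]^2$, this bound on $L(Q)$ is never weaker than Theorem 4.1. It is strictly stronger unless the diagonal of $S$ is constant.

**Example 4.4 (A Single Count).** Let $W=\mathbf e_1^T$, so that $S=\mathbf e_1\mathbf e_1^T$. Theorem 4.1 gives $L(Q)\ge e^{-\epsilon}$, and Theorem 4.3 gives $L(Q)\ge ne^{-\epsilon}$. For fixed $\epsilon>0$, linear growth in $n$ is correct. Indeed, binary randomized response [11] on the predicate $u=1$, with $V=\frac{1}{e^\epsilon-1}[\,e^\epsilon\ \ {-1}\,]$, has $\sum_t\mu_t=1+ne^\epsilon/(e^\epsilon-1)^2$.

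We also recover the bound of [8] on the worst-case variance $L_{worst}(V,Q)$, the maximum of $\mathbb E\|Wx-Vy\|^2$ over data vectors with $N$ users.

**Corollary 4.5 (Worst-case Variance; [8, Corollary 5.7]).** *Every $\epsilon$-LDP workload factorization mechanism satisfies*

$$L_{worst}(V,Q)\ \ge\ \frac Nn\Big(e^{-\epsilon}(\lambda_1+\dots+\lambda_n)^2-\|W\|_F^2\Big).$$

## 5. Related Work

Our argument is related to lower bounds in both the central and the local model.

Theorem 4.1 is due to McKenna et al. [8]. They first derive the estimate $X_{u,u}=\sum_o Q_{o,u}^2/d_o\le e^\epsilon/n$. They then apply a rescaled form of the main theorem of Li and Miklau [7]: if $X$ is positive definite with diagonal entries at most $c$, then $\operatorname{tr}[X^{-1}W^TW]\ge(\sum_i\lambda_i)^2/(nc)$. Henzinger, Upadhyay and Upadhyay [5] reproved the Li–Miklau bound by constructing a dual solution to a semidefinite program.

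The shortest earlier treatment of that bound that we know goes through the classical inequality $\|AB\|_{\mathrm{tr}}\le\|A\|_F\|B\|_F$, where the trace norm $\|\cdot\|_{\mathrm{tr}}$ is the sum of the singular values. It is presented by Lebeda, Nikolov and Tang [6, Appendix A]. To obtain Theorem 4.1 this way, one proves the dual characterization of the trace norm and deduces the matrix inequality from it. One then applies the inequality to $A=VD^{1/2}$ and $B=D^{-1/2}Q$, and bounds $\|B\|_F$ by the estimate on $X_{u,u}$.

All of these routes use the privacy constraint and some pseudo-inverse algebra. The table lists what else each one needs.

| Proof | Source of the main inequality | Estimate on $X_{u,u}$ |
|---|---|---|
| [8] | Li–Miklau theorem and a rescaling argument | needed |
| [8] with [5] | semidefinite program and a dual solution | needed |
| [8] with [6] | trace norm duality and matrix Cauchy–Schwarz | needed |
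| This paper | $(\mathbb E Z)^2\le\mathbb E Z^2$, after replacing $W$ by $S$ | not needed |

The saving comes from a different use of Cauchy–Schwarz. The earlier routes separate the reconstruction matrix from the strategy, so they must then bound a quadratic function of the strategy. We use the entries of $Q$ as probability weights. The result is linear in $Q$, and the privacy constraint applies to it term by term. The central-model bound is neither invoked nor reproved along the way.

Several ingredients are borrowed. Li and Miklau [7] treat workloads with the same $W^TW$ as equivalent, and they also work with its square root. The summed privacy constraint $nQ_{o,u}\le e^\epsilon d_o$ is used in [8].

Bounding the variance one direction at a time is a technique of Edmonds, Nikolov and Ullman [4]. Nikolov and Tang [9] combined it with the Hammersley–Chapman–Robbins inequality to obtain lower bounds on every dataset for general unbiased mechanisms, including local ones. Their work is the closest to ours in spirit. It shows that bounds on every dataset were already available, and it captures the growth of the error as $\epsilon\to0$, which Theorems 4.1 and 4.3 do not.

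Pairing each vector with its own test direction appears in the proof of [2, Lemma 3.1], where the directions come from trace norm duality. Testing an output against a user's own data, and then changing that user's data, is also the pattern of fingerprinting arguments [1]. For the Histogram workload, sharper constants are known; see Pan [10].

## 6. Conclusion

We proved the singular value lower bound for workload factorization mechanisms without passing through the central model. For a symmetric workload, unbiasedness forces each user type to have a large second moment on its own query, and privacy transfers this to every other type. The singular values enter only as the trace of the symmetric workload.

## Appendix A. Missing Proofs

**Proof of Theorem 4.1.** Let $S=(W^TW)^{1/2}$, and define the $n\times m$ matrix $V=SX^\dagger Q^TD^{-1}$.

Since $z^TXz=\sum_o (Qz)_o^2/d_o$, the matrices $X$ and $Q$ have the same kernel. Thus $X^\dagger X$ is the projection onto the row space of $Q$. That space contains the rows of $W$ by feasibility, and hence the rows of $S$. Therefore

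$$VQ=SX^\dagger X=S,\qquad \operatorname{tr}[VDV^T]=\operatorname{tr}[SX^\dagger XX^\dagger S]=\operatorname{tr}[X^\dagger S^2]=L(Q).\tag{1}$$

In particular $\sum_i\lambda_i=\operatorname{tr}[S]=\operatorname{tr}[VQ]$, and so

$$\Big(\sum_i\lambda_i\Big)^2=\Big(\sum_{u,o}Q_{o,u}V_{u,o}\Big)^2\ \overset{(a)}{\le}\ n\sum_{u,o}Q_{o,u}V_{u,o}^2\ \overset{(b)}{\le}\ e^\epsilon\sum_{u,o}d_oV_{u,o}^2=e^\epsilon L(Q).$$

Step (a) is $(\mathbb EZ)^2\le\mathbb EZ^2$, where $Z$ takes the value $V_{u,o}$ with probability $Q_{o,u}/n$. Step (b) is $nQ_{o,u}\le e^\epsilon d_o$, which is the constraint $Q_{o,u}\le e^\epsilon Q_{o,t}$ summed over $t$. The last equality is the second identity in (1). ∎

The remaining proofs concern only the supplementary statements.

**Proof of Proposition 3.3.** The output $Vy$ is a sum of independent contributions, one per user. For a user of type $t$, the contribution has mean $VQ\mathbf e_t=W\mathbf e_t$ and second moment $\mu_t$. Thus $\mathbb E[Vy]=Wx$, and adding the variances gives the first claim. Also $\sum_t\mu_t=\sum_o d_o\|V\mathbf e_o\|^2=\operatorname{tr}[VDV^T]$.

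The second claim follows by the usual Gauss–Markov argument. Let $V_*=WX^\dagger Q^TD^{-1}$. The computation in (1) gives $V_*Q=W$ and $\operatorname{tr}[V_*DV_*^T]=\operatorname{tr}[WX^\dagger W^T]=L(Q)$. Every solution of $VQ=W$ has the form $V=V_*+E$ with $EQ=0$. Then $EDV_*^T=EQX^\dagger W^T=0$, so

$$\operatorname{tr}[VDV^T]=L(Q)+\operatorname{tr}[EDE^T]\ \ge\ L(Q).\qquad ∎$$

**Proof of Theorem 4.3.** Let $R=S^\dagger W^T$. Then $RW=S^\dagger S^2=S$. Moreover, $RR^T=S^\dagger S$ is an orthogonal projection, so $\|Rz\|\le\|z\|$ for all $z$. Put $\tilde V=RV$, so that $\tilde VQ=S$. For all types $u$ and $t$,

$$S_{u,u}^2=\Big(\sum_o Q_{o,u}\tilde V_{u,o}\Big)^2\le\sum_o Q_{o,u}\tilde V_{u,o}^2\le e^\epsilon\sum_o Q_{o,t}\tilde V_{u,o}^2 .$$

The first inequality holds because column $u$ of $Q$ is a probability vector, and the second is the privacy constraint. Summing over $u$ gives

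$$\sum_u S_{u,u}^2\le e^\epsilon\sum_o Q_{o,t}\|RV\mathbf e_o\|^2\le e^\epsilon\mu_t .$$

Substituting this bound into the two parts of Proposition 3.3 gives the two consequences. ∎

**Proof of Corollary 4.5.** The worst-case variance is at least the average of the variances on the $n$ data vectors $N\mathbf e_t$. By Theorem 4.3, that average is at least

$$Ne^{-\epsilon}\sum_u S_{u,u}^2-\frac Nn\|W\|_F^2 .$$

Finally, $\sum_u S_{u,u}^2\ge\frac1n\operatorname{tr}[S]^2=\frac1n(\lambda_1+\dots+\lambda_n)^2$. ∎
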